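\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{remark}{\sc Remark}[section]
\newtheorem{assumption}{\sc Assumption}[section]
\newtheorem{definition}{\sc Definition}[section]

\newcommand{\Lib}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newenvironment{proof}{\noindent{\it Proof:\ }}{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}

\title{Decentralized Disturbance Accommodation from Local Models:\\ A Common-Zero Criterion for a Finite Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of discrete-time linear subsystems of arbitrary order, not necessarily fully actuated, that are drawn from a finite library and coupled by arbitrary static gains. Unmeasured input disturbances are generated by local exosystems with independent Gaussian initial states. Each subcontroller is designed from its own subsystem's model and cost weight. It measures its own state and all coupling outputs, and it may be nonlinear or adaptive. Under stabilizability and rank assumptions, we determine exactly when such a design can have a finite competitive ratio on networks of seven or more subsystems. The control channels of all subsystems must have the same delay and the same non-minimum-phase zeros in every output direction, they must have no zero on the unit circle, and the coupling channels must contain this delay and these zeros. The optimal ratio is then bounded independently of the network size. If, in addition, all subsystems are square, or all are minimum phase of relative degree one, we find the optimal ratio for all sufficiently large networks. It is the value of a semidefinite program that depends only on the library. It is attained by a linear controller with a disturbance observer, under which all subsystems respond with a common waveform. The deadbeat waveform is optimal for the fully-actuated plants studied earlier, but in general it can be worse than the optimum by an arbitrarily large factor.
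\end{abstract}

\section{Introduction}
The controllers of a large interconnected system are often designed one at a time, each from a model of the unit that it regulates. How much performance does this cost? Langbort and Delvenne~\cite{LD} made the question precise through the competitive ratio, which compares, in the worst case over plants, the cost of a design based on local models with the optimal cost under full model information. Farokhi, Langbort, and Johansson~\cite{FLJstatic} treated static feedback for fully-actuated subsystems whose input matrices have singular values at least $\epsilon$. For plant graphs without sinks, they showed that deadbeat design is optimal and has ratio $1+1/\epsilon^2$. They then studied disturbance accommodation~\cite{FLJconst,FLJ}. In~\cite{FLJ}, which is the starting point of the present paper, the subsystems and disturbances are scalar, and the optimal design for plant graphs without sinks combines deadbeat feedback with a deadbeat disturbance observer. Non-scalar subsystems and disturbances are left open there.

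These results depend on full actuation, which lets each subsystem erase its state in one step. The assumption is relaxed in~\cite{FLJstatic} only for subsystems that affect no other subsystem. It excludes, for example, any unit with actuator dynamics or an input delay. Later work on more general plants answers different questions. Adaptive controllers attain ratio one for a long-run average cost~\cite{FJ}, which does not charge for transients. Local $H_\infty$ designs are optimized numerically over finite-dimensional families in~\cite{FSJ}. The near-optimal distributed regulators of~\cite{Shin} are truncations of the centralized one, and competitive control~\cite{GH,SLH} prices ignorance of future disturbances when the model is known. To our knowledge, it has remained unknown which subsystem dynamics allow a finite competitive ratio at all, and what should replace deadbeat design when they do.

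In this paper, we study these two questions for subsystems of any order and exosystems of any order. The subsystems come from a library, and the coupling gains are unrestricted, as they are in~\cite{LD,FLJstatic,FLJ}. Our lower bounds allow all causal subcontrollers, including those that try to learn the network or to signal through it. They assume that the designers cannot rule out any coupling in advance. Our upper bounds use linear subcontrollers that measure only their own state and coupling input.

We first prove that, for a finite library and at least seven subsystems, a finite ratio is achievable if and only if the library is \emph{zero-matched} (Theorem~\ref{thm:criterion}). This means that one scalar polynomial accounts for the delay and the non-minimum-phase zeros of every control channel, and that it also divides every coupling channel. The divisibility requirement is a condition for disturbance decoupling with stability~\cite{Wonham}, and it is related to the matching conditions of decentralized stabilization~\cite{Davison,Siljak}. The requirement of a common polynomial is of a different kind, because it relates different subsystems. Non-minimum-phase zeros are known to limit even centralized performance~\cite{QD}. Relative to the centralized optimum, however, shared zeros cost only a bounded factor, while any disagreement between zeros costs an unbounded one. This holds even if every coupling can be cancelled directly at the input.

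We then compute the optimal ratio for zero-matched libraries whose subsystems are all square, or all minimum phase of relative degree one (Theorems~\ref{thm:value} and~\ref{thm:sdp}). For a finite library and sufficiently many subsystems with privately known cost weights, the minimax problem over nonlinear strategies, networks, and exosystems reduces to one semidefinite program. Its solution is a waveform that all subsystems use for their coupling outputs. For the remaining zero-matched finite libraries, we obtain a lower and an upper bound but not the exact value.

The remainder of the paper has six sections. Section~\ref{sec:form} states the problem. Section~\ref{sec:prelim} bounds the centralized cost and constructs the common-waveform strategies. Section~\ref{sec:zeros} proves the criterion for a finite ratio, and Section~\ref{sec:value} determines the optimal ratio. Section~\ref{sec:examples} treats proportional-integral control and two under-actuated examples. Section~\ref{sec:concl} concludes.

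\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $e_i$ is the $i$th unit vector. Matrix inequalities are in the semidefinite sense, and a quadratic form is identified with its symmetric matrix. We write $f(0{:}k)$ for $(f(0),\dots,f(k))$.

A sequence $f$ is identified with the power series $\sum_{k\geq0}f(k)\lambda^k$, so $\lambda$ is the unit delay. The space of square-summable sequences, of any vector dimension, is $\ell_2$, with norm $\|\cdot\|$. Sequences are real unless stated otherwise. A rational matrix in $\lambda$ is \emph{stable} if it has no pole in the closed unit disc. We use the following standard fact~\cite{Vidyasagar}: a stable matrix that has full row rank at every point of the closed disc has a stable right inverse, which can be taken real if the matrix is real.

Let $\theta$ be a real polynomial of degree $d$ with all its roots in the open unit disc. The \emph{remainder} $[f]$ of $f\in\ell_2$ is the unique polynomial of degree less than $d$ such that $f-[f]\in\theta\ell_2$. It is the Hermite interpolant of $f$ at the roots of $\theta$, so $f\mapsto[f]$ is a bounded linear map of finite rank. Remainders of vectors and matrices are taken entrywise, and polynomials of degree less than $d$ are identified with their coefficient vectors.

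\section{Mathematical Formulation}\label{sec:form}
\subsection{Plant Model}
A \emph{module} is a tuple $S=(A,B,C,E)$ of real matrices that describes the system
\begin{equation}\label{eq:module}
x(k+1)=Ax(k)+B\xi(k)+Ev(k),\qquad z(k)=Cx(k).
\end{equation}
The state $x$, input $\xi$, coupling output $z$, and coupling input $v$ have positive dimensions $n_S$, $m_S$, $p_S$, and $q_S$, respectively. The module is \emph{square} if $m_S=p_S$. A \emph{library} $\Lib$ is a nonempty set of modules. The following assumption holds throughout.

\begin{assumption}\label{ass}
For every module, $(A,B)$ is stabilizable, $B$ and $E$ have full column rank, and $C[B\;\,AB\;\cdots\;A^{n_S-1}B]$ has full row rank.
\end{assumption}

The rank conditions exclude redundant inputs, and output directions on which the control has no effect at all.

A plant $P$ with $n$ subsystems consists of modules $S_1,\dots,S_n\in\Lib$, with repetitions allowed, connected according to
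\begin{equation}\label{eq:plant}
\begin{aligned}
x_i(k+1)&=A_ix_i(k)+B_i\xi_i(k)+E_iv_i(k), & z_i&=C_ix_i,\\
w_i(k+1)&=D_iw_i(k), & \xi_i&=u_i+F_iw_i,\\
v_i&=\textstyle\sum_{j\neq i}L_{ij}z_j.
\end{aligned}
\end{equation}
Here $u_i$ is the control and $w_i$ is the unmeasured state of an exosystem of any finite order. The real matrices $L_{ij}$, $D_i$, $F_i$ and the initial states $x_i(0)$ are arbitrary. In the terminology of~\cite{FLJ}, the plant graph is complete. The vectors $w_i(0)$ are independent zero-mean Gaussian vectors with arbitrary covariances $\Sigma_i\geq0$. Each subsystem also has an arbitrary cost weight $\omega_i>0$. The set of all these plants is $\mathcal P_n$. Subsystem $i$ is \emph{at rest} if $x_i(0)=0$ and $\Sigma_i=0$.

\subsection{Controller Model}
A \emph{centralized controller} chooses $u(k)$ as a Borel function of $x(0{:}k)$. A \emph{subcontroller} for subsystem $i$ is a sequence of Borel maps
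\begin{equation}\label{eq:sub}
u_i(k)=\kappa_{i,k}\big(x_i(0{:}k),z_1(0{:}k),\dots,z_n(0{:}k)\big).
\end{equation}
No linearity, time invariance, or bound on memory is imposed. When $C_j=I$ for all $j$, each subcontroller measures the full plant state.

\subsection{Control Design Methods}
The \emph{local model} of subsystem $i$ is
$$
\big(S_i,\,D_i,\,F_i,\,\Sigma_i,\,\omega_i,\,(L_{ij})_{j\neq i}\big).
$$
A \emph{design strategy} $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ consists of maps $\Gamma_i$ from local models to subcontrollers. The maps may depend on $\Lib$, $n$, and $i$. Thus the designers may agree on any convention beforehand, but they exchange no model information. This is the totally disconnected design graph of~\cite{FLJ}.

\subsection{Performance Metric}
The cost of a controller $K$ is
$$
J_P(K)=\sum_{i=1}^n\omega_i\,\E\big(\|x_i\|^2+\|\xi_i\|^2\big).
$$
Let $J_P^*$ be the infimum of this cost over all centralized controllers, chosen with full knowledge of $P$. We write $J_P(\Gamma)$ for the cost of the controller that $\Gamma$ produces.

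\begin{definition}
The competitive ratio $r_n(\Gamma)$ is the least real $r\geq1$ such that $J_P(\Gamma)\leq rJ_P^*$ for all $P\in\mathcal P_n$ with $J_P^*<\infty$. It is infinite if there is no such $r$. The optimal ratio is $r_n^*(\Lib)=\inf_\Gamma r_n(\Gamma)$.
\end{definition}

\begin{remark}\label{rem:benchmark}
A benchmark that knew $w(0)$ would have zero cost whenever $x(0)=0$, and every ratio would be infinite. In~\cite{FLJ}, the comparison is made, for each pair $(x(0),w(0))$, with a particular time-invariant controller derived from the full model. We use a random $w(0)$, so that the benchmark is the optimum over all causal controllers. The two formulations give different constants; see Section~\ref{sec:pi}.
\end{remark}

\section{Preliminary Results}\label{sec:prelim}
We begin with the structural condition. We then bound the centralized cost and introduce the design strategies.

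\subsection{Zero-Matched Libraries}
For each module, fix a gain $G$ such that $A_G=A+BG$ has spectral radius less than one. Define the stable matrices
$$
H=C(I-\lambda A_G)^{-1},\qquad N=\lambda HB,\qquad M=\lambda HE.
$$
With $\mu=\xi-Gx$, every trajectory of~\eqref{eq:module} satisfies
\begin{equation}\label{eq:io}
z=Hx(0)+N\mu+Mv.
\end{equation}
The \emph{energy} of a trajectory is $\|x\|^2+\|\xi\|^2$. Since $E$ has full column rank, there is a constant $c_S>0$ such that
\begin{equation}\label{eq:coercive}
\|x\|^2+\|\xi\|^2\geq c_S\|v\|^2.
\end{equation}
Hence the finite-energy trajectories are exactly those with $\mu,v\in\ell_2$. They form a Hilbert space whose squared norm is the energy.

\begin{definition}\label{def:matched}
A library is zero-matched if there is a monic real polynomial $\theta$, with all its roots in the open unit disc, such that for every module:
\begin{itemize}
\item[(Z1)] $N=\theta N_o$, where $N_o$ is stable and has full row rank on the closed disc;
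\item[(Z2)] $M=\theta M_o$, where $M_o$ is stable.
\end{itemize}
\end{definition}

Condition (Z1) determines $\theta$. We write $d$ for its degree, $d_0\geq1$ for the multiplicity of its root at the origin, and $N_o^R$ for a stable right inverse of $N_o$. The number $d_0$ is the common delay, and a root $\alpha\neq0$ corresponds to a common non-minimum-phase zero at $1/\alpha$.

For $\theta=\lambda$, condition (Z2) holds automatically. Condition (Z1) then says that $CB$ has full row rank and that
$\left[\begin{smallmatrix}A-sI&B\\C&0\end{smallmatrix}\right]$
has full row rank for all $|s|\geq1$. We call such a module \emph{minimum phase of relative degree one}. Fully-actuated modules are of this kind.

The next lemma shows that the initial state can produce any remainder.

\begin{lemma}\label{lem:onto}
Let $R$ be a constant complex matrix such that $RN$ has full row rank over the rational functions. Let $\psi$ be a polynomial with all its roots in the closed disc such that $RN/\psi$ is stable. Then, for every polynomial vector $g$, there is a complex vector $x$ such that $(RHx-g)/\psi$ is stable. If $R$, $\psi$, and $g$ are real, then $x$ can be taken real.
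\end{lemma}

\begin{proof}
The stable vectors modulo $\psi$ form a finite-dimensional space. Every linear functional on this space has the form
$$
f\mapsto\oint\frac{\pi^Tf}{\psi}\,d\lambda,
$$
where $\pi$ is a polynomial vector of degree less than $\deg\psi$, and the contour is a circle slightly larger than the unit circle. Suppose that this functional vanishes on $RHx$ for all $x$. It suffices to show that $\pi=0$.

For $k\geq1$, the difference $\lambda^{-k}N-HA_G^{k-1}B$ is a polynomial in $1/\lambda$ with no constant term. Its product with $\pi^TR/\psi$ has no pole outside the contour and decays at least as $\lambda^{-2}$, so it integrates to zero. Therefore
$$
\oint\lambda^{-k}\,\frac{\pi^TRN}{\psi}\,d\lambda=0,\qquad k\geq1.
$$
All Taylor coefficients of the stable function $\pi^TRN/\psi$ thus vanish. The rank assumption gives $\pi=0$. For real data, take the real part of $x$.
\end{proof}

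In particular, under (Z1) the map $x\mapsto[Hx]$ is onto. In the rest of this section, the library is zero-matched. By~\eqref{eq:io}, every finite-energy trajectory then satisfies
\begin{equation}\label{eq:invariant}
[z]=[Hx(0)].
\end{equation}

\subsection{Optimal Centralized Control Design Strategy}
We first separate the estimation of the disturbance from regulation, by the usual innovations argument. Let $\F_k$ be the $\sigma$-field generated by $F_jw_j(t)$ for all $j$ and all $t<k$. Under any controller, $x(k)$ and $u(k)$ are $\F_k$-measurable. Define
$$
\hat w_i(k)=\E[w_i(k)\mid\F_k].
$$
By independence and Gaussianity, this is a linear function of $F_iw_i(0{:}k-1)$, computed by a Kalman filter. Since $B_i$ has full column rank, subcontroller $i$ can recover $F_iw_i(k-1)$ from~\eqref{eq:plant} at time $k$. The filter is thus a local disturbance observer. Put
$$
\hat\xi_i=u_i+F_i\hat w_i,\qquad \eta_i(0)=x_i(0),\qquad \eta_i(k+1)=B_iF_i\big(w_i(k)-\hat w_i(k)\big).
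$$
Then
\begin{equation}\label{eq:innov}
x_i(k+1)=A_ix_i(k)+B_i\hat\xi_i(k)+E_iv_i(k)+\eta_i(k+1).
\end{equation}
The sequence $\eta$ does not depend on the controller. It is adapted to $(\F_k)$ and satisfies $\E[\eta(k+1)\mid\F_k]=0$. By the Cayley--Hamilton theorem, $F_i\hat w_i(k)=F_iw_i(k)$ for $k\geq\dim w_i$, so $\eta$ has finitely many nonzero terms. Orthogonality of the estimation error gives
\begin{equation}\label{eq:split}
J_P(K)=J_0+\sum_i\omega_i\E\big(\|x_i\|^2+\|\hat\xi_i\|^2\big),
\end{equation}
where $J_0=\sum_i\omega_i\E\|F_i(w_i-\hat w_i)\|^2$ is finite and independent of $K$.

For a module $S$, a vector $x_0\in\mathbb R^{n_S}$, and a vector $\nu$ of $q_S$ polynomials of degree less than $d$, define
\begin{equation}\label{eq:V}
V_S(x_0,\nu)=\min\big\{\|x\|^2+\|\xi\|^2:\ x(0)=x_0,\ [v]=\nu\big\},
\end{equation}
where the minimum is over finite-energy trajectories. In this problem, the coupling input is an additional control that is free of charge, and only its remainder is prescribed. It is a minimum-norm problem with a bounded surjective linear constraint, so the minimum is attained and $V_S$ is a quadratic form. The form is positive definite by~\eqref{eq:coercive}. For a given plant, let
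\begin{equation}\label{eq:nu}
\nu_i(\tau)=\sum_{j\neq i}L_{ij}[H_j\eta_j(\tau)].
\end{equation}

\begin{lemma}\label{lem:central}
If $\Lib$ is zero-matched, then every plant satisfies
$$
J_P^*\geq J_0+\sum_{i,\tau}\omega_i\,\E\,V_{S_i}\big(\eta_i(\tau),\nu_i(\tau)\big).
$$
\end{lemma}

\begin{proof}
Take any centralized controller of finite cost. For a square-integrable $Y$, put $\Delta_0Y=\E Y$ and $\Delta_\tau Y=\E[Y\mid\F_\tau]-\E[Y\mid\F_{\tau-1}]$ for $\tau\geq1$. Applying $\Delta_\tau$ to~\eqref{eq:innov} shows that
$$
k\mapsto\Delta_\tau\big(x_i(\tau+k),\hat\xi_i(\tau+k),v_i(\tau+k)\big)
$$
is almost surely a trajectory of $S_i$ with initial state $\eta_i(\tau)$. For fixed $\tau$, these trajectories are coupled by the gains $L_{ij}$.

Martingale differences are orthogonal, so the expected energies of these trajectories sum over $\tau$ to $\E(\|x_i\|^2+\|\hat\xi_i\|^2)$. In particular, the energies are almost surely finite. By~\eqref{eq:invariant}, the output of trajectory $j$ has remainder $[H_j\eta_j(\tau)]$. The coupling input of trajectory $i$ therefore has remainder $\nu_i(\tau)$, and its energy is at least $V_{S_i}(\eta_i(\tau),\nu_i(\tau))$. Now use~\eqref{eq:split}.
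\end{proof}

\subsection{Common-Waveform Control Design Strategy}
By~\eqref{eq:invariant}, a subsystem cannot change the remainder of its output. The designers can, however, agree on which signal is to be emitted for each remainder.

\begin{definition}
A waveform is a linear map $\Phi$ from the real polynomials of degree less than $d$ to scalar sequences in $\ell_2$ such that $[\Phi g]=g$ for all $g$. It acts entrywise on vectors and matrices.
\end{definition}

The map $\Phi g=g$ is the \emph{deadbeat waveform}. If $\theta=\lambda$, a waveform is simply a sequence $\phi=\Phi1\in\ell_2$ whose first term is one. For any waveform, define
\begin{equation}\label{eq:W}
W_S^\Phi(x_0,\nu)=\min\big\{\|x\|^2+\|\xi\|^2:\ x(0)=x_0,\ v=\Phi\nu,\ z=\Phi[Hx_0]\big\}.
\end{equation}
The matrix $\Psi=(\Phi[H]-H)/\theta$ has entries in $\ell_2$. By~\eqref{eq:io}, the choice
\begin{equation}\label{eq:feasible}
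\mu=N_o^R(\Psi x_0-M_o\Phi\nu)
\end{equation}
is feasible in~\eqref{eq:W}. Denote its energy by $\overline W{}_S^\Phi(x_0,\nu)$.

The value $W_S^\Phi(x_0,\nu)$ is the squared distance from this trajectory to the closed subspace of trajectories with $x(0)=0$, $v=0$, and $z=0$. Consequently, the minimizer in~\eqref{eq:W} is linear in $(x_0,\nu)$, and $W_S^\Phi$ is a quadratic form. Moreover, $W_S^\Phi(x_0,\nu)$ is a continuous convex function of $\Phi$ on the closed affine set of waveforms in $\ell_2^d$. For a square module,~\eqref{eq:feasible} is the only feasible choice, so $\overline W{}_S^\Phi=W_S^\Phi$.

\begin{lemma}\label{lem:design}
Let $\Lib$ be zero-matched and let $\Phi$ be a waveform. There is a design strategy $\overline\Gamma{}^\Phi$, with linear subcontrollers that measure only $x_i$ and $v_i$, such that for every plant
\begin{equation}\label{eq:designcost}
J_P(\overline\Gamma{}^\Phi)=J_0+\sum_{i,\tau}\omega_i\,\E\,\overline W{}_{S_i}^\Phi\big(\eta_i(\tau),\nu_i(\tau)\big).
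\end{equation}
If all modules are square, or if $\theta=\lambda$, there is a strategy $\Gamma^\Phi$ of the same kind for which~\eqref{eq:designcost} holds with $W$ in place of $\overline W$.
\end{lemma}

\begin{proof}
Let subcontroller $i$ be
\begin{equation}\label{eq:controller}
u_i=-F_i\hat w_i+G_ix_i+\mu_i,\qquad \mu_i=N_{o,i}^R(\Psi_i\eta_i-M_{o,i}v_i).
\end{equation}
It is causal and uses only the local model. By~\eqref{eq:innov}, as an identity of power series,
\begin{equation}\label{eq:closed}
z_i=H_i\eta_i+N_i\mu_i+M_iv_i=(\Phi[H_i])\,\eta_i.
\end{equation}
It follows that $v_i=\sum_\tau\lambda^\tau\Phi\nu_i(\tau)$. Hence $(x_i,\hat\xi_i,v_i)$ is the sum over $\tau$ of the trajectories~\eqref{eq:feasible} with data $(\eta_i(\tau),\nu_i(\tau))$, each delayed by $\tau$ steps. The cross terms in the expected energy vanish, because $\E\,\eta(\tau)\eta(\tau')^T=0$ for $\tau\neq\tau'$. This proves~\eqref{eq:designcost}, and with it the statement about square modules.

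Now let $\theta=\lambda$, so that $[H]=C$. Write the minimizer in~\eqref{eq:W} as $\mu=U'x_0+U''\nu$, where $U'$ and $U''$ have entries in $\ell_2$. Feasibility means that $NU'=\phi C-H$ and $NU''=-\phi M$. The power series $\phi$ has constant term one, so it has a causal inverse. In~\eqref{eq:controller}, use instead
$$
\mu_i=U_i'\eta_i+U_i''\phi^{-1}v_i.
$$
Then~\eqref{eq:closed} still holds, and therefore $\phi^{-1}v_i=\nu_i$. The closed loop is now a sum of delayed minimizers of~\eqref{eq:W}, and the same orthogonality argument applies.
\end{proof}

\section{Influence of Subsystem Zeros on Achievable Performance}\label{sec:zeros}
In this section, the library is not assumed to be zero-matched. The main tool is a lemma which says that a strategy with a finite ratio must cancel exactly any combination of outputs that a centralized controller can make small. Its proof exposes an uncancelled signal through a large downstream gain, a device taken from~\cite[Lemma~4.2]{FLJ}. An additional difficulty here is that the downstream subcontroller could warn the others through its own output.

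Call a plant \emph{padded} if its last three subsystems, the \emph{probes}, are at rest and have no incoming or outgoing coupling. The other subsystems form the \emph{core}. A scalar signal $\zeta=\sum_{j\leq n-3}c_j^Tz_j$, with constant real vectors $c_j$, is \emph{avoidable} if the infimum of $\E\|\zeta\|^2$ over the finite-cost centralized controllers of the core is zero.

\begin{lemma}\label{lem:silence}
Let $r_n(\Gamma)<\infty$, and let $P\in\mathcal P_n$ be padded with $J_P^*<\infty$. Under $\Gamma$, the outputs of the probes and all avoidable signals are almost surely identically zero.
\end{lemma}

\begin{proof}
Call a signal \emph{watched} if it is an avoidable signal of $P$ or one component of the output of a probe. Let $\mathcal Q$ be the family of plants obtained from $P$ by giving each probe a coupling input $se_1\zeta$, where $s\in\mathbb R$ and $\zeta$ is a watched signal that does not belong to that probe. Both $s$ and $\zeta$ may differ between probes. Note that $P\in\mathcal Q$. We run all these plants under $\Gamma$ with the same $w(0)$.

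Suppose that, in some plant of $\mathcal Q$, a watched signal $\zeta$ is nonzero with positive probability at some time $k$. Choose the plant and the signal so that $k$ is minimal. Before time $k$, all coupling inputs and outputs of the probes vanish almost surely in every plant of $\mathcal Q$. The local models of the core are the same throughout $\mathcal Q$. By induction on time, the states of the core up to time $k$ are therefore the same in all plants of $\mathcal Q$. For the same reason, the state of a probe up to time $k$ is unchanged if we alter only the coupling inputs of the other probes.

We define plants $P_s\in\mathcal Q$ as follows.
\begin{itemize}
\item If $\zeta$ is avoidable, one probe, called $b$, receives $se_1\zeta$, and the other two receive zero.
\item If $\zeta$ belongs to probe $a$, we keep the coupling input of $a$. This input involves at most one other probe, so there is a probe $b\neq a$ that it does not involve. Probe $b$ receives $se_1\zeta$, and the third probe receives zero.
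\end{itemize}
In both cases, $\zeta(k)$ in $P_s$ is the same random variable as in the chosen plant. By~\eqref{eq:coercive},
$$
J_{P_s}(\Gamma)\geq c\,s^2\,\E\,\zeta(k)^2
$$
for a constant $c>0$.

Now let $\delta>0$, and control $P_s$ centrally, with $u=Gx$ at every probe. There is a finite-cost controller of the core, independent of $s$, that gives $\E\|\zeta\|^2\leq\delta$. In the first case, this is the definition of avoidability. In the second case, $\zeta$ is either zero or the output of a fixed stable filter driven by an avoidable signal. No subsystem receives the output of $b$. Hence
$$
J_{P_s}^*\leq c_\delta+c's^2\delta,
$$
where $c_\delta$ does not depend on $s$, and $c'$ depends on neither $s$ nor $\delta$. Letting $s\to\infty$ gives $c\,\E\,\zeta(k)^2\leq r_n(\Gamma)c'\delta$. Since $\delta$ is arbitrary, this is a contradiction.
\end{proof}

We now derive the two conditions of Definition~\ref{def:matched} in turn. All plants in the next two proofs have unit weights, and the subsystems that are not mentioned are uncoupled and at rest.

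\begin{lemma}\label{lem:Z1}
If $r_n^*(\Lib)<\infty$ for some $n\geq7$, then all modules satisfy (Z1) with one and the same monic real polynomial $\theta$, whose roots lie in the open unit disc.
\end{lemma}

\begin{proof}
Fix $\Gamma$ with $r_n(\Gamma)<\infty$. In this proof, $\ell_2$ consists of complex sequences. For a module $S$ and a nonzero complex vector $c$, Assumption~\ref{ass} gives $c^TN\neq0$. Let $\psi_{S,c}$ be the monic polynomial whose roots, with multiplicity, are the common zeros of the entries of $c^TN$ in the closed disc. The row $c^TN/\psi_{S,c}$ has a stable right inverse, so
\begin{equation}\label{eq:range}
c^TN\ell_2=\psi_{S,c}\,\ell_2.
\end{equation}

Take two such pairs $(S,c)$ and $(S',c')$, with polynomials $\psi$ and $\psi'$. Let $\chi$ be the monic factor of $\gcd(\psi,\psi')$ that contains its roots in the open disc. If $|\alpha|=1$, then $(\lambda-\alpha)\ell_2$ is dense in $\ell_2$, since a sequence orthogonal to it has terms of constant modulus. It follows that
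$$
\psi\ell_2+\psi'\ell_2=\gcd(\psi,\psi')\,\ell_2
$$
is dense in $\chi\ell_2$. By Lemma~\ref{lem:onto}, there is a complex vector $\bar x$ with $c^TH\bar x\in\chi+\psi\ell_2$, where $H$ belongs to $S$.

Consider an uncoupled plant without disturbances. Subsystems $1$ and $2$ are copies of $S$ with initial states $\operatorname{Re}\bar x$ and $\operatorname{Im}\bar x$. Subsystems $3$ and $4$ are copies of $S'$ at rest. This plant is padded and has finite optimal cost. Put
$$
\zeta=c^T(z_1+\mathrm iz_2),\qquad\beta=c'^T(z_3+\mathrm iz_4).
$$
By~\eqref{eq:io} and~\eqref{eq:range}, the pairs $(\zeta,\beta)$ that can be produced at finite cost are exactly those in $(\chi+\psi\ell_2)\times\psi'\ell_2$. The real and imaginary parts of $\beta$ are therefore avoidable. By the density above, so are those of $\zeta+\beta$.

Lemma~\ref{lem:silence} now gives $\zeta=0$ under $\Gamma$. The cost under $\Gamma$ is finite, so $0\in\chi+\psi\ell_2$, that is, $\chi/\psi\in\ell_2$. A rational function in $\ell_2$ has no pole in the closed disc, and $\chi$ divides $\psi$. Hence $\chi=\psi$. In other words, $\psi$ has no root on the unit circle, and it divides $\psi'$.

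By symmetry, all the polynomials $\psi_{S,c}$ equal a single polynomial $\theta$. Taking $c$ to be a unit vector shows that $\theta$ is real and that $N/\theta$ is stable. If $N/\theta$ had a nonzero left null vector $c^T$ at a point $\alpha$ of the closed disc, then $(\lambda-\alpha)\theta$ would divide $\psi_{S,c}=\theta$, which is impossible.
\end{proof}

The second condition uses the disturbances. An exosystem of high order can hide the initial state of a subsystem from the other subcontrollers for an arbitrarily long time, at bounded cost.

\begin{lemma}\label{lem:Z2}
If $r_n^*(\Lib)<\infty$ for some $n\geq7$, then all modules satisfy (Z2) with the polynomial $\theta$ of Lemma~\ref{lem:Z1}.
\end{lemma}

\begin{proof}
Fix $\Gamma$ with $r_n(\Gamma)<\infty$, a module $S$, a column $f=Me_b$ of $M$, and an integer $h\geq1$. Let subsystems $1$ and $2$ be copies of $S$, with subsystem $2$ at rest, and let the only coupling be $v_2=e_be_1^Tz_1$. Choose a shift register as the exosystem of subsystem~$1$, so that $\varepsilon=F_1w_1$ has independent $\mathcal N(0,I/(h+1))$ terms at times $0,\dots,h$ and vanishes afterwards.

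We compare two padded plants that differ only in $x_1(0)$. In $P^0$, we take $x_1(0)=0$. In $P^1$, we use Lemma~\ref{lem:onto} to choose $x_1(0)$, independently of $h$, with $[Hx_1(0)]=[\lambda^{d_0}]e_1$. The feedback $u_i=G_ix_i$ shows that both optimal costs are bounded uniformly in $h$.

In $P^0$, the components of $z_2$ are avoidable. Indeed, $u_1=Gx_1$ gives $z_1=\theta N_o\varepsilon$, and then
$$
u_2=Gx_2-N_o^R\,f\,e_1^TN_o\,\varepsilon
$$
gives $z_2=0$ at finite cost. This controller is causal, because $f$ has no constant term and $\varepsilon(k-1)$ is known at time $k$. By Lemma~\ref{lem:silence},
\begin{equation}\label{eq:z2}
z_2=0\quad\text{almost surely in $P^0$ under $\Gamma$.}
\end{equation}

From now on, both plants run under $\Gamma$. We need two observations. First, the states and controls of subsystems $2,\dots,n$ at time $k$ are Borel functions of $z_1(0{:}k)$, and these functions are the same in both plants.

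Second, by~\eqref{eq:io}, $z_1(k)=0$ for $k<d_0$ in both plants. For $0\leq k\leq h$, the vector $z_1(d_0+k)$ equals $N_{d_0}\varepsilon(k)$ plus a function of $\varepsilon(0{:}k-1)$. Here $N_{d_0}$ is the coefficient of $\lambda^{d_0}$ in $N$, and it has full row rank by (Z1). Given $\varepsilon(0{:}k-1)$, which determines the earlier terms of $z_1$, the vector $z_1(d_0+k)$ is thus a nondegenerate Gaussian. Hence $z_1(d_0{:}d_0+h)$ has a strictly positive density in each plant. In particular, the two laws of $z_1(0{:}h)$ have the same null sets.

Suppose that the first nonzero coefficient of $f$ is $f_t$, with $t<d_0$. By~\eqref{eq:io}, $z_2(d_0+t)$ equals $f_te_1^Tz_1(d_0)$ plus a linear function of $\mu_2(0{:}t)$. The second term is deterministic, since $z_1(0{:}t)=0$, and the first is not. This contradicts~\eqref{eq:z2}. Therefore $\lambda^{d_0}$ divides $f$.

Next,~\eqref{eq:z2} and the two observations give $z_2(0{:}h)=0$ almost surely in $P^1$. The closed loop of $P^1$ has finite energy almost surely, so~\eqref{eq:io} and (Z1) give
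$$
[z_2]=[f\,e_1^Tz_1]=[\lambda^{d_0}f].
$$
Let $\delta_h$ be the norm of the remainder map restricted to $\lambda^{h+1}\ell_2$. The map is bounded and has finite rank, so $\delta_h\to0$. We obtain
$$
\big|[\lambda^{d_0}f]\big|^2\leq\delta_h^2\,\E\|z_2\|^2\leq\delta_h^2\,\|C\|^2\,r_n(\Gamma)\,J_{P^1}^*\longrightarrow0
$$
as $h\to\infty$. Thus $f$ vanishes at the nonzero roots of $\theta$, with at least their multiplicities. Since $\lambda^{d_0}$ also divides $f$, the quotient $f/\theta$ is stable.
\end{proof}

\begin{theorem}\label{thm:criterion}
For a finite library $\Lib$ satisfying Assumption~\ref{ass}, the following statements are equivalent:
\begin{itemize}
\item[(a)] $\Lib$ is zero-matched;
\item[(b)] $\sup_n r_n^*(\Lib)<\infty$;
\item[(c)] $r_n^*(\Lib)<\infty$ for some $n\geq7$.
\end{itemize}
The implication from (c) to (a) also holds for infinite libraries.
\end{theorem}

\begin{proof}
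Assume (a), and take any waveform $\Phi$. The forms $V_S$ are positive definite and finite in number, so there is an $r\geq1$ with $\overline W{}_S^\Phi\leq rV_S$ for all $S$. Lemmas~\ref{lem:central} and~\ref{lem:design} give $r_n(\overline\Gamma{}^\Phi)\leq r$ for all $n$, which is (b). Clearly, (b) implies (c). Lemmas~\ref{lem:Z1} and~\ref{lem:Z2} show that (c) implies (a) for any library.
\end{proof}

\begin{remark}
The theorem shows that being zero-matched does not depend on the choice of the gains $G$. It also shows that, for $n\geq7$, adaptation and signaling do not enlarge the class of finite libraries with a finite ratio. If any strategy has a finite ratio, then so does the linear strategy~\eqref{eq:controller}. For the deadbeat waveform, its filters $N_o^R\Psi$ and $N_o^RM_o$ are rational and stable.
\end{remark}

\section{Influence of the Waveform on Achievable Performance}\label{sec:value}
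We now turn to the value of the optimal ratio. For a zero-matched library, a \emph{test} is a triple $(S,x_0,\nu)$ with $S\in\Lib$ and $(x_0,\nu)\neq0$. Define
\begin{equation}\label{eq:gamma}
\gamma(\Lib)=\inf_{\Phi}\ \sup_{(S,x_0,\nu)}\ \frac{W_S^\Phi(x_0,\nu)}{V_S(x_0,\nu)},
\end{equation}
where $\Phi$ ranges over waveforms and the supremum is over tests. Since $W_S^\Phi\geq V_S$, we have $\gamma(\Lib)\geq1$. Each quotient involves a single module, and neither a network nor an exosystem. The next lemma extracts a waveform from an arbitrary strategy.

\begin{lemma}\label{lem:tests}
Let $\Lib$ be zero-matched, let $\T$ be a finite set of tests, and let $q$ be the largest $q_S$ that occurs in $\T$. If $n\geq3+d+q+|\T|$ and $r_n(\Gamma)<\infty$, then there is a waveform $\Phi$ such that
$$
W_S^\Phi(x_0,\nu)\leq r_n(\Gamma)\,V_S(x_0,\nu)\qquad\text{for all }(S,x_0,\nu)\in\T.
$$
\end{lemma}

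\begin{proof}
We build a padded plant without disturbances from three groups of subsystems.
\begin{itemize}
\item There are $d$ \emph{references}, with zero coupling input. Let $\rho_0,\dots,\rho_{d-1}$ be the first components of their outputs. By Lemma~\ref{lem:onto} and~\eqref{eq:invariant}, we can choose their initial states so that $[\rho_t]=\lambda^t$ along every finite-energy trajectory.
\item There are $q$ \emph{helpers}, at rest and with zero coupling input. Let $\beta_1,\dots,\beta_q$ be the first components of their outputs.
\item For each test $(S,x_0,\nu)$, with $\nu=\sum_{t<d}\nu^{(t)}\lambda^t$, there is a copy of $S$ with initial state $x_0$ and coupling input
$$
v=\sum_{t<d}\nu^{(t)}\rho_t+\sum_{b\leq q_S}e_b\beta_b.
$$
\end{itemize}
All remaining subsystems are uncoupled and at rest. The weights of the test subsystems are arbitrary, and all other weights equal one. The optimal cost is finite by Lemma~\ref{lem:design}.

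Run this plant under $\Gamma$, and define a waveform by $\Phi\lambda^t=\rho_t$. We claim that
\begin{equation}\label{eq:rigid}
z_j=\Phi[H_jx_j(0)]\qquad\text{for all }j.
\end{equation}
For the probes, this follows directly from Lemma~\ref{lem:silence}. Let $y$ be a component of a core output, and let $\sum_tg_t\lambda^t$ be its remainder, which is fixed by~\eqref{eq:invariant}. By~\eqref{eq:closed}, the controller~\eqref{eq:controller} with the deadbeat waveform makes $y-\sum_tg_t\rho_t$ vanish at finite cost. This signal is therefore avoidable, and by Lemma~\ref{lem:silence} it vanishes under $\Gamma$ too. This proves~\eqref{eq:rigid}.

Next, $\Phi$ does not depend on the weights of the test subsystems. The vector $z(0)$ does not depend on them. Suppose that $z(0{:}k-1)$ does not either. The references have fixed local models, fixed initial states, and zero coupling inputs, so their states at time $k$ do not depend on the weights. By~\eqref{eq:rigid}, neither does $z(k)$. This completes the induction.

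Finally, fix one test $(S,x_0,\nu)$, give its subsystem the weight $\omega$, and give the other tests weight one. By~\eqref{eq:rigid}, this subsystem has $v=\Phi\nu$ and $z=\Phi[Hx_0]$ under $\Gamma$. Hence
$$
J_P(\Gamma)\geq\omega\,W_S^\Phi(x_0,\nu).
$$
To bound $J_P^*$, let $v^*$ be the coupling input of the minimizer in~\eqref{eq:V}. Apply $u_i=G_ix_i$ everywhere except at the helpers and at the selected subsystem. For the resulting signals $\rho_t$, the difference $v^*-\sum_t\nu^{(t)}\rho_t$ lies in $\theta\ell_2$. By (Z1), the helpers can produce its components with finite energy. The selected subsystem then receives $v^*$ and can follow the minimizer. Thus
$$
J_P^*\leq\omega\,V_S(x_0,\nu)+c,
$$
where $c$ does not depend on $\omega$. Letting $\omega\to\infty$ proves the inequality for this test. The waveform is the same for all tests.
\end{proof}

\begin{theorem}\label{thm:value}
Let $\Lib$ be a zero-matched library satisfying Assumption~\ref{ass}.
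\begin{itemize}
\item[(a)] We have $\liminf_{n\to\infty}r_n^*(\Lib)\geq\gamma(\Lib)$. If $\Lib$ is finite, then $r_n^*(\Lib)\geq\gamma(\Lib)$ for all
$$
n\geq n_0:=3+d+\max_{S\in\Lib}q_S+\sum_{S\in\Lib}(n_S+dq_S).
$$
\item[(b)] Suppose that all modules are square, or that $\theta=\lambda$. If $\gamma(\Lib)<\infty$, then some waveform $\Phi$ attains the infimum in~\eqref{eq:gamma}, and $r_n(\Gamma^\Phi)\leq\gamma(\Lib)$ for all $n$.
\end{itemize}
In particular, if all modules are square or $\theta=\lambda$, then $r_n^*(\Lib)\to\gamma(\Lib)$. If $\Lib$ is also finite, then for all $n\geq n_0$,
$$
r_n^*(\Lib)=r_n(\Gamma^\Phi)=\gamma(\Lib).
$$
\end{theorem}

\begin{proof}
For a real number $r$ and a test $(S,x_0,\nu)$, consider the set of waveforms with $W_S^\Phi(x_0,\nu)\leq rV_S(x_0,\nu)$. This set is closed and convex, and hence weakly closed in $\ell_2^d$. By~\eqref{eq:coercive},
$$
W_S^\Phi(0,\lambda^te_1)\geq c_S\|\Phi\lambda^t\|^2.
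$$
For a fixed $S$, the sets belonging to the $d$ tests $(S,0,\lambda^te_1)$, $t<d$, therefore have a weakly compact intersection.

If $r<\gamma(\Lib)$, the intersection over all tests is empty. By compactness, it is already empty for some finite set $\T$ of tests. Lemma~\ref{lem:tests} then shows that, for all sufficiently large $n$, every strategy has $r_n(\Gamma)>r$. This proves the first claim in (a).

Now let $\Lib$ be finite. Let $\mathcal Z$ be the compact convex set of families $(Z_S)_{S\in\Lib}$ with $Z_S\geq0$ and $\sum_S\tr(Z_SV_S)=1$. Then
$$
\gamma(\Lib)=\inf_\Phi\max_{Z\in\mathcal Z}\sum_S\tr(Z_SW_S^\Phi).
$$
By the minimax theorem~\cite{Sion}, the infimum and the maximum can be exchanged for a continuous convex--concave function on a product of convex sets, when the set over which one maximizes is compact. Hence there is a $Z\in\mathcal Z$ with $\sum_S\tr(Z_SW_S^\Phi)\geq\gamma(\Lib)$ for every $\Phi$. Write each $Z_S$ as a sum of at most $n_S+dq_S$ matrices $yy^T$ with $y=(x_0,\nu)\neq0$, and let $\T$ consist of the corresponding tests. For $n\geq n_0$, summing the inequalities of Lemma~\ref{lem:tests} gives $\gamma(\Lib)\leq r_n(\Gamma)$. This completes (a).

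For (b), let $r$ decrease to $\gamma(\Lib)$. The intersections over all tests form a decreasing family of nonempty weakly compact sets. Any common point $\Phi$ satisfies $W_S^\Phi\leq\gamma(\Lib)V_S$ for all $S$. Lemmas~\ref{lem:central} and~\ref{lem:design} then give $r_n(\Gamma^\Phi)\leq\gamma(\Lib)$.
\end{proof}

\begin{remark}
Private weights are needed only in Lemma~\ref{lem:tests}, where they make one subsystem dominate the cost without changing any measured signal. If the subcontrollers are restricted to measuring $x_i$ and $v_i$, Theorem~\ref{thm:value} also holds with all weights equal to one. In the last step of the proof of the lemma, one then multiplies the initial state and the incoming gains of the selected subsystem by $\sqrt\omega$. The references cannot observe this change, so $\Phi$ stays the same.
\end{remark}

It remains to compute $\gamma(\Lib)$ for a finite library. We use the standard representation of linear-quadratic problems by second-moment matrices; see, for example,~\cite{Gattami}. For each module, let $X_S(k)$ and $\Xi_S(k)$ be matrices that map $y=(x_0,\nu)$ to the state and the input at time $k$. The constraints of~\eqref{eq:W} say that $X_S(0)=[I\;\,0]$ and that, for all $y$,
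\begin{align*}
X_S(k+1)y&=AX_S(k)y+B\Xi_S(k)y+E(\Phi\nu)(k),\\
CX_S(k)y&=(\Phi[Hx_0])(k).
\end{align*}
Collect the entries of all $X_S(k)$ in a vector $\sigma(k)$. Collect the entries of all $\Xi_S(k)$, together with the $d$ numbers $(\Phi\lambda^t)(k)$, in a vector $a(k)$. The constraints then take the time-invariant form
\begin{equation}\label{eq:lifted}
\sigma(k+1)=\mathsf A\begin{bmatrix}\sigma(k)\\a(k)\end{bmatrix},\qquad
\mathsf C\begin{bmatrix}\sigma(k)\\a(k)\end{bmatrix}=0,\qquad\sigma(0)=\sigma_0.
\end{equation}
The \emph{Gramian} of a square-summable solution is
$$
Y=\begin{bmatrix}Y_{11}&Y_{12}\\Y_{21}&Y_{22}\end{bmatrix}=\sum_{k\geq0}\begin{bmatrix}\sigma(k)\\a(k)\end{bmatrix}\begin{bmatrix}\sigma(k)\\a(k)\end{bmatrix}^T.
$$
Each entry of the energy matrix $\sum_k\big(X_S(k)^TX_S(k)+\Xi_S(k)^T\Xi_S(k)\big)$ is a fixed sum of entries of $Y$. Let $\mathsf Q_S(Y)$ be the linear map defined by these sums. It sends positive semidefinite matrices of rank one to positive semidefinite matrices, so it preserves the semidefinite order.

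\begin{theorem}\label{thm:sdp}
For a finite zero-matched library, $\gamma(\Lib)$ is the minimum of $r$ over all $r\in\mathbb R$ and $Y\geq0$ such that
\begin{equation}\label{eq:sdp}
Y_{11}=\sigma_0\sigma_0^T+\mathsf AY\mathsf A^T,\qquad\mathsf CY\mathsf C^T=0,\qquad\mathsf Q_S(Y)\leq rV_S\quad(S\in\Lib).
\end{equation}
Moreover, the infimum in~\eqref{eq:gamma} is attained by a stable rational waveform.
\end{theorem}

\begin{proof}
The compactness argument in the proof of Theorem~\ref{thm:value} gives a waveform that attains~\eqref{eq:gamma}. Together with the minimizers in~\eqref{eq:W}, it defines a square-summable solution of~\eqref{eq:lifted}. The Gramian of this solution satisfies~\eqref{eq:sdp} with $r=\gamma(\Lib)$.

Conversely, let $(r,Y)$ be feasible. Put $\mathsf K=Y_{21}Y_{11}^\dagger$, where $\dagger$ denotes the pseudoinverse, and put $\Pi=\left[\begin{smallmatrix}I\\\mathsf K\end{smallmatrix}\right]$. By the Schur complement, $\Pi Y_{11}\Pi^T\leq Y$. Therefore
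$$
Y_{11}\geq\sigma_0\sigma_0^T+(\mathsf A\Pi)Y_{11}(\mathsf A\Pi)^T.
$$
Let $\sigma(k)=(\mathsf A\Pi)^k\sigma_0$ and $a(k)=\mathsf K\sigma(k)$. Iterating the last inequality gives $\sum_k\sigma(k)\sigma(k)^T\leq Y_{11}$. The pair $(\sigma,a)$ is thus square summable, and its Gramian is at most $Y$. Since $\mathsf CY\mathsf C^T=0$, it solves~\eqref{eq:lifted}, and its energy matrices are at most $rV_S$.

This solution defines a stable rational map $\Phi$. By~\eqref{eq:invariant}, $[\Phi[Hx_0]]=[Hx_0]$ for all $x_0$, so $\Phi$ is a waveform by Lemma~\ref{lem:onto}. It satisfies $W_S^\Phi\leq rV_S$ for all $S$, and hence $\gamma(\Lib)\leq r$. Taking $r=\gamma(\Lib)$ gives the last claim.
\end{proof}

\begin{remark}
The rational trajectories in this proof can replace the minimizers in Lemma~\ref{lem:design}. For a finite library covered by Theorem~\ref{thm:value}(b), the bound $\gamma(\Lib)$ is therefore achieved by subcontrollers that consist of a disturbance observer and a finite-dimensional time-invariant filter. Only the observer depends on the exosystem. For non-square modules the filter contains $\phi^{-1}$, and we do not claim that this factor is stable on its own.
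\end{remark}

\section{Proportional-Integral Control and Under-Actuated Examples}\label{sec:examples}
We close with three libraries for which the results can be worked out by hand.

\subsection{Fully-Actuated Subsystems}\label{sec:pi}
Let $\Lib$ consist of all modules, of all orders, with $C=E=I$ and with a square matrix $B$ whose singular values are at least $\epsilon>0$. Here $\theta=\lambda$. Put $y=Ax_0+\nu$. In~\eqref{eq:V}, the free input $v(1)$ can bring the state to zero at time two. Hence, for the deadbeat waveform,
$$
V_S=|x_0|^2+y^T(I+BB^T)^{-1}y,\qquad W_S^\Phi=|x_0|^2+y^T(BB^T)^{-1}y,
$$
and $W_S^\Phi\leq(1+1/\epsilon^2)V_S$. For a general waveform $\phi$, the scalar test with $B=\epsilon$, $x_0=0$, and $\nu=1$ has quotient $\|\phi\|^2(1+1/\epsilon^2)$. The deadbeat waveform is therefore the unique optimal one. Theorem~\ref{thm:value}(b) and Lemma~\ref{lem:tests} give
$$
r_n^*(\Lib)=1+1/\epsilon^2,\qquad n\geq6.
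$$
The constant found in~\cite{FLJstatic} for static feedback without disturbances thus remains optimal for nonlinear subcontrollers and exosystems of any order.

The optimal subcontroller is $u_i=-B_i^{-1}(A_ix_i+v_i)-F_i\hat w_i$. For constant disturbances, with $D_i=F_i=I$, it produces the same closed loop as the proportional-integral law
$$
u_i(k)=-B_i^{-1}\Big(A_ix_i(k)+v_i(k)+\sum_{t=1}^kx_i(t)\Big).
$$
This is the controller of~\cite{FLJ}, except that the integrator omits $x_i(0)$. The constant $(2\epsilon^2+1+\sqrt{4\epsilon^2+1})/(2\epsilon^2)$ obtained there belongs to the different comparison described in Remark~\ref{rem:benchmark}.

\subsection{Subsystems with One Zero}
For $\alpha\in\mathbb R$, let $S_\alpha$ be the module with state $(x',x'')$ and dynamics
$$
x'(k+1)=\xi(k)+v(k),\qquad x''(k+1)=x'(k),\qquad z=x''-\alpha x'.
$$
The local law $u_i=-v_i-F_i\hat w_i$ cancels all couplings and brings any network of these modules to the origin in finitely many steps. There is thus no obstacle to stabilization or to disturbance rejection.

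With $G=0$, we have $N=M=\lambda(\lambda-\alpha)$. Let $n\geq7$. By Theorem~\ref{thm:criterion}, a finite library of these modules has a finite optimal ratio in exactly two cases: every parameter satisfies $|\alpha|>1$, or the library has a single member and its parameter satisfies $|\alpha|<1$. For example, $\{S_{1/2}\}$ and $\{S_{1/3}\}$ each have a ratio that is bounded in $n$, while no strategy has a finite ratio for their union.

\subsection{A Subsystem for which Deadbeat Design Is Not Optimal}
Let $0<a<1$ and $\epsilon>0$, and let the library consist of the single module
$$
x'(k+1)=ax'(k)+\epsilon\xi(k),\qquad x''(k+1)=v(k),\qquad z=x'.
$$
Again $\theta=\lambda$. Let $p>1$ solve the Riccati equation $p=1+a^2p/(1+\epsilon^2p)$, and put
$$
\Lambda(\phi)=\|\phi\|^2+\epsilon^{-2}\|(1-a\lambda)\phi-1\|^2.
$$
Then
$$
V_S=p\,(x_0')^2+(x_0'')^2+\nu^2,\qquad W_S^\Phi=\Lambda(\phi)(x_0')^2+(x_0'')^2+\|\phi\|^2\nu^2,
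$$
so $\gamma(\Lib)=\min_\phi\max\{\Lambda(\phi)/p,\|\phi\|^2\}$.

Let $t=a-\epsilon\sqrt{p-1}$ and $\phi_*=1/(1-t\lambda)$. The Riccati equation gives $0<t<a/(1+\epsilon^2p)$, and at $\phi_*$ both terms in the maximum equal $1/(1-t^2)$. For $c\geq0$, minimizing $\Lambda(\phi)+c\|\phi\|^2$ is a scalar linear-quadratic problem. Its closed-loop pole moves continuously from $a/(1+\epsilon^2p)$ towards zero as $c$ increases, so $\phi_*$ is the minimizer for some $c$. No waveform can therefore make both terms smaller. Theorem~\ref{thm:value} gives
$$
r_n^*(\Lib)=\frac1{1-t^2}<\frac1{1-a^2},\qquad n\geq8.
$$
In contrast, the deadbeat strategy already has ratio $(1+a^2/\epsilon^2)/p$ on an uncoupled, disturbance-free plant with $x_0'\neq0$ and $x_0''=0$. Since $p<1/(1-a^2)$, this tends to infinity as $\epsilon\to0$.

\section{Conclusions}\label{sec:concl}
For finite libraries satisfying Assumption~\ref{ass}, unrestricted couplings, and at least seven subsystems, disturbance accommodation from local models can be competitive with centralized design exactly when the library is zero-matched. Full actuation is not required. For square modules, and for minimum-phase modules of relative degree one, the optimal ratio on sufficiently large networks is the value of a semidefinite program. It is attained by a disturbance observer together with a linear controller that enforces a common waveform.

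We have not determined the exact ratio when $d>1$ and some module has more inputs than coupling outputs. In that case, Theorem~\ref{thm:value}(a) gives a lower bound and the forms $\overline W{}_S^\Phi$ give an upper bound. Our lower bounds also rely on unbounded coupling gains and a complete plant graph. It remains to find how fast the ratio grows with a bound on the gains when the zeros differ only slightly, and which conditions survive on a prescribed sparse graph.

\begin{thebibliography}{99}

\bibitem{LD} C.~Langbort and J.-C.~Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' \emph{IEEE Trans. Automat. Control}, vol.~55, pp.~2085--2093, 2010.

\bibitem{FLJstatic} F.~Farokhi, C.~Langbort, and K.~H.~Johansson, ``Optimal structured static state-feedback control design with limited model information for fully-actuated systems,'' \emph{Automatica}, vol.~49, pp.~326--337, 2013. arXiv:1112.3839.

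\bibitem{FLJconst} F.~Farokhi, C.~Langbort, and K.~H.~Johansson, ``Optimal disturbance accommodation with limited model information,'' arXiv:1112.4294, 2011.

\bibitem{FLJ} F.~Farokhi, C.~Langbort, and K.~H.~Johansson, ``Decentralized disturbance accommodation with limited plant model information,'' arXiv:1112.5032, 2011.

\bibitem{FJ} F.~Farokhi and K.~H.~Johansson, ``Adaptive control design under structured model information limitation: A cost-biased maximum-likelihood approach,'' arXiv:1208.2322, 2012.

\bibitem{FSJ} F.~Farokhi, H.~Sandberg, and K.~H.~Johansson, ``Optimal $H_\infty$ control design under model information limitations and state measurement constraints,'' arXiv:1307.5903, 2013.

\bibitem{Shin} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' arXiv:2204.05551, 2022.

\bibitem{GH} G.~Goel and B.~Hassibi, ``Competitive control,'' arXiv:2107.13657, 2021.

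\bibitem{SLH} O.~Sabag, S.~Lale, and B.~Hassibi, ``Optimal competitive-ratio control,'' arXiv:2206.01782, 2022.

\bibitem{Wonham} W.~M.~Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 3rd~ed. Springer, 1985.

\bibitem{Davison} E.~J.~Davison, ``The decentralized stabilization and control of a class of unknown non-linear time-varying systems,'' \emph{Automatica}, vol.~10, pp.~309--316, 1974.

\bibitem{Siljak} D.~D.~\v{S}iljak, \emph{Decentralized Control of Complex Systems}. Academic Press, 1991.

\bibitem{QD} L.~Qiu and E.~J.~Davison, ``Performance limitations of non-minimum phase systems in the servomechanism problem,'' \emph{Automatica}, vol.~29, pp.~337--349, 1993.

\bibitem{Vidyasagar} M.~Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

\bibitem{Sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp.~171--176, 1958.

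\bibitem{Gattami} A.~Gattami, ``Generalized linear quadratic control,'' \emph{IEEE Trans. Automat. Control}, vol.~55, pp.~131--136, 2010.

\end{thebibliography}

\end{document}
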